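# Population Structure below the Eigenanalysis Threshold in a Wright–Fisher Pedigree

Claude

*Autonomous unpublished manuscript*

**Patterson, Price, and Reich predicted that two populations, studied in $m$ individuals at $n$ markers, become distinguishable at $F_{ST}=1/\sqrt{mn}$. They suspected that with unlinked biallelic markers no method does much better. Unlinked markers, however, descend through one shared pedigree. We consider two isolated diploid Wright–Fisher populations of size $N$, descended for $t$ generations from unrelated founders and typed at common unlinked markers. We let $m\to\infty$ with $m\le n\le m^{O(1)}$ and $mF_{ST}\log^3m\to0$. If $m4^t/N\to\infty$, the number of markers needed to assign individuals to populations has order $\min\{1/(mF_{ST}^2),\,(N/m)^2\log m\}$. If $m4^t/N\to0$, assignment is impossible. For suitable $N$ and $t$, a simple algorithm therefore works at $F_{ST}$ of order $(\log m)^{3/2}/(m\sqrt n)$, nearly a factor $\sqrt m$ below the predicted threshold. No method of assignment works at a smaller order. For splits much older than $\sqrt{m/\log m}$ generations, none improves on the predicted threshold even by a constant factor.**

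## Introduction

How different must two populations be before genotypes can tell their members apart? Patterson, Price, and Reich [1] approached this question through the phase change of Baik, Ben Arous, and Péché (BBP) [2]. For two equally sampled populations they obtained the threshold $F_{ST}=1/\sqrt{mn}$. They also conjectured that, for unlinked biallelic markers, the threshold limits every method and not only principal components analysis (PCA).

Later theory supports this picture. Separation of populations has been analyzed for mixtures of product distributions [3,4], and separation of eigenvalues for discrete subpopulations [5]. Limits on all methods are known for Gaussian mixtures [6,7]. Feldman and Rosset [8] recently proved a BBP transition in a spatial Wright–Fisher model whose loci are independent replicates. None of these models passes all the markers through a common pedigree.

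In a sexual population, unlinked markers are independent only *given* the pedigree. The consequences for gene genealogies have been studied by Wakeley and colleagues and by others [9–12]. In [1], relatives appear as a nuisance to be removed. We show that distant relatives, who survive such removal, can carry far more information about a split than the allele frequency differences do.

Using relatives to find weak structure is an existing idea. It was proposed in conservation genetics [13,14], and it is related to network methods based on shared haplotypes [15] or on pruned similarity matrices [16]. Expected numbers of cousins in a sample were calculated in [17]. Our contribution is to find the order of the gain from unlinked markers, and to prove that no use of the data gains more. We know of no earlier bound of this kind for clustering in a random pedigree.

> **Synopsis**
>
> A large sample from a finite population contains many distant cousins. With enough markers they can be recognized, and chains of cousins then connect almost everyone from the same population. In an idealized model of two isolated populations, this reveals some recent splits that lie far below the usual threshold for eigenanalysis. When the chains cannot be found, the usual threshold is a true barrier to assigning individuals.

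## Results

We number generations backward in time. Each of two populations has $N$ diploid individuals in generations $1,\dots,t$. The sample consists of $m$ individuals of generation 0, whose population labels $\sigma_i=\pm1$ are independent fair signs.

An individual is made of two *gametes*. Each gamete of generation $g<t$ has a parent, chosen independently and uniformly from generation $g+1$ of its population. The labels and these choices form the pedigree $\mathcal P$, which is not observed.

At each marker independently, a fair coin decides which of its parent's two gametes a gamete copies. The gametes of generation $t$ carry independent alleles, with frequency $p_j\in[p_0,1-p_0]$ at marker $j$, where $p_0>0$ is fixed. The coalescent simulations of [1] assign alleles at the root in the same independent way. We observe the genotypes $C(i,j)\in\{0,1,2\}$.

The divergence is

$$F=F_{ST}=1-\left(1-\frac1{2N}\right)^t. \tag{1}$$

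Throughout, $A$ is fixed and

$$m\to\infty,\qquad m\le n\le m^A,\qquad mF\log^3m\to0. \tag{2}$$

At the BBP threshold, the last condition says that $n\gg m\log^6m$.

A method *succeeds* if the fraction of individuals it misassigns, up to exchanging the two labels, tends to 0 in probability. Assignment is *impossible* if $\hat\sigma\cdot\sigma/m\to0$ in probability for every estimator $\hat\sigma\in\{\pm1\}^m$. Two marker counts govern the answer:

$$n_{\rm BBP}=\frac1{mF^2},\qquad n_{\rm kin}=\left(\frac Nm\right)^2\log m. \tag{3}$$

### A Network of Distant Relatives

The following procedure takes time $O(m^2n)$ and needs no knowledge of $N$, $t$, or the $p_j$.

1. For each pair $i\ne k$, compute $S_{ik}=\sum_j(C(i,j)-1)(C(k,j)-1)$.
2. Set $\Delta=\sqrt{6n\log m}$. Join $i$ to $k$ if $S_{ik}$ exceeds the smallest of these values by more than $2\Delta$.
3. Report the two largest connected components.

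The use of the least similar pairs as a baseline follows [18].

The scale $n_{\rm kin}$ is easy to anticipate. An individual shares an ancestor in generation $g$ with about $m4^g/N$ others in the sample, and its kinship with them is about $4^{-g}$. Chains of relatives thus become long when $4^g\approx N/m$. Kinship of order $m/N$ can be recognized once it exceeds $\sqrt{(\log m)/n}$. Theorem 1 makes this precise:

*Under (2), the procedure succeeds if $m4^t/N\to\infty$ and $n/n_{\rm kin}\to\infty$.*

For example, take $n=m^2$, $N=\lfloor m^2/\log m\rfloor$, and $t=\lceil\log_2m\rceil$. The BBP threshold is $m^{-3/2}$, yet the procedure succeeds with $F$ of order $m^{-2}\log^2m$.

Close relatives are not needed. By Markov's inequality, the expected number of individuals having a sampled relative above any fixed kinship is $O(m^2F)=o(m)$. Theorem 1 allows all of them to be deleted.

### A Limit on Every Method

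One might hope to go further by pooling the evidence from the many relatives who are too distant to recognize individually. Our main result, Theorem 3, rules this out:

*Under (2), assignment is impossible if $n=o(n_{\rm kin})$ and $n\le n_{\rm BBP}$. It is also impossible if $m4^t/N\to0$.*

The second statement applies even far above the BBP threshold, for instance when $t=1$, $N=m^2$, and $n=m^4$.

### When Is the BBP Threshold Right?

For older splits, Theorem 4 shows that $n\gg n_{\rm BBP}$ is enough. So when $m4^t/N\to\infty$, the number of markers required has order $\min(n_{\rm BBP},n_{\rm kin})$. Since

$$\frac{n_{\rm kin}}{n_{\rm BBP}}\sim\frac{t^2\log m}{4m}, \tag{4}$$

the two mechanisms exchange roles at $t\asymp\sqrt{m/\log m}$. Optimizing over $N$ and $t$ gives the smallest order of divergence at which assignment is possible:

$$F_*=\frac{(\log m)^{3/2}}{m\sqrt n}.$$

## Discussion

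In this model, $F_{ST}$ and the data size do not by themselves determine whether individuals can be assigned. The divergence depends essentially on $t/N$, whereas the network of relatives depends on $t$ and $N$ separately. For a recent split with $m4^t\gg N$, the number of markers needed falls almost as $m^{-2}$, compared with $m^{-1}$ at the BBP threshold.

The calculation in [1] treats markers as independent, and our example does not contradict a conjecture restricted to that setting. It shows that absence of linkage is not enough to justify the conjecture.

Our results are asymptotic, and we have not optimized constants or analyzed data. The model has no migration and no relationships among founders. It also allows arbitrarily many unlinked markers, whereas distant relatives in a real genome share a few linked segments or none.

## Mathematical Details

Assumption (2) is in force, and $\lesssim$ hides constants that do not depend on $m$. Set

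$$\varepsilon=\frac mN,\qquad \theta=\frac t{2N},\qquad h=\min(t,\lceil\log_2n\rceil),\qquad \beta=\frac{t-h}{2N}.$$

Then $F\le\theta\sim F$, $h\lesssim\log m$, and $\varepsilon\le2m\theta\to0$. Probabilities average over the pedigree unless we condition on it.

At a given marker, the *lineage* of a gamete is the sequence of gametes from which its allele was copied. A *walk* moves through the pedigree in the same way but uses fresh coins of its own. Two paths *meet* when they occupy the same gamete.

Let $\Phi_{uv}$ be the probability, given $\mathcal P$, that independent walks from sampled gametes $u,v$ meet. This is also the probability that their lineages meet. We have $\Phi_{uu}=1$, and $E\Phi_{uv}=F$ for distinct gametes of one population. Let $x_{uj}$ be the allele of $u$ at marker $j$, centered by $p_j$ and divided by $\sqrt{p_j(1-p_j)}$. These variables are bounded, and

$$E[x_{uj}x_{vj}\mid\mathcal P]=\Phi_{uv}. \tag{5}$$

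### The Network of Relatives

**Theorem 1.** *For each $\delta\in(0,1/10)$ there is $D=D(\delta,p_0)$ with the following property. Assume (2), $m4^t\ge DN$, and $n\ge Dn_{\rm kin}$. With probability tending to 1, no edge joins the two populations, and the two largest components together omit fewer than $2\delta m$ vertices. This remains true after any $o(m)$ vertices are deleted.*

**Proof:**

Let $\kappa_{ik}$ be the sum of $\Phi_{uv}$ over the gametes $u$ of $i$ and $v$ of $k$. Put $V=\sum_jp_j(1-p_j)\ge np_0/2$. By (5),

$$E[S_{ik}\mid\mathcal P]=\sum_j(2p_j-1)^2+V\kappa_{ik}.$$

By Hoeffding's inequality, all the $S_{ik}$ are within $\Delta$ of these means with probability at least $1-1/m$. Pairs from different populations have $\kappa_{ik}=0$. Hence no such pair is joined, while every pair with $V\kappa_{ik}>4\Delta$ is joined.

Put $D_0=5/\delta^2$ and $D=2400D_0^2/p_0^2$. Let $g$ be the least integer with $m4^g\ge D_0N$, so that $1\le g\le t$. Two individuals who share an ancestor by generation $g$ have $\kappa_{ik}\ge2\cdot4^{-g}$. Therefore $V\kappa_{ik}\ge5\Delta$, and they are joined.

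Let $I_0$ be the sample from one population. For $I\subseteq I_0$, let $\mathcal A_k(I)$ be its set of ancestors in generation $k$. Set $d_k=2^k|I_0|-|\mathcal A_k(I_0)|$. The increment $d_k-2d_{k-1}$ counts repeated choices of a parent, so it is nonnegative with mean at most $(2^km)^2/2N$. Thus

$$E\,2^{-g}d_g\le2^gm^2/N=o(m).$$

Also $|\mathcal A_k(I)|\ge2^k|I|-d_k$ for every $I$. With probability tending to 1, then,

$$|\mathcal A_k(I)|\ge\delta2^{k-1}m\quad\text{for all }k\le g\text{ and all }|I|\ge\delta m. \tag{6}$$

Fix disjoint $I,I'\subseteq I_0$ of size at least $\delta m$, and put $a=\delta2^{g-1}m$. Expose the pedigree through generation $g-1$, and then the parents of $\mathcal A_{g-1}(I)$. Suppose that (6) has not been violated and no shared ancestor has appeared. Then at least $a$ gametes of $\mathcal A_{g-1}(I')$ have yet to choose parents, and $|\mathcal A_g(I)|\ge a$. They all miss $\mathcal A_g(I)$ with probability at most $e^{-a^2/N}\le e^{-5m/4}$.

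There are at most $3^m$ pairs $I,I'$. So with probability tending to 1, an edge joins every such pair. This property survives deletion of vertices.

At least $3\delta m$ vertices of $I_0$ remain. If all components were smaller than $\delta m$, some union of them would have size in $[\delta m,2\delta m)$, contradicting the property. So one component has size at least $\delta m$, and its complement among the remaining vertices of $I_0$ has size less than $\delta m$. Apply this to both populations. ∎

The proof also gives a test. Suppose that $m4^t/N\to\infty$, $n/n_{\rm kin}\to\infty$, and $F\sqrt n\to0$. Take as the null a single population of size $2N$ with the same $t$. Under the null $V\kappa_{12}=o_P(\Delta)$, so pairs with $V\kappa_{ik}\ge5\Delta$ are still joined, and one component contains almost everyone. Rejecting when the second component exceeds $m/4$ therefore has both error probabilities tending to 0.

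### Predicting One More Gamete

The next theorem says that, when $n=o(n_{\rm kin})$, the pedigree is invisible in the conditional law of one new gamete.

**Theorem 2.** *Assume (2), $n\varepsilon^2=o(\log m)$, and $mn\theta^2=O(1)$. Sample reference gametes $1,\dots,M$, with $M\le2m+1$, and a new gamete $0$ from one population. Consider the law in which the reference alleles have their true distribution and, given them, the $x_{0j}$ are independent with means*

$$\beta\sum_{i=1}^Mx_{ij}.$$

*Its total variation distance from the true joint law tends to 0, uniformly in $M$.*

**Proof:**

We show that, given the pedigree, the conditional mean of $x_{0j}$ is nearly linear in the reference alleles. We then average over the parent of gamete 0. Since $n\ge m$, we may use $\varepsilon\le\sqrt{(\log m)/m}$.

**Step 1: Collisions.** Follow a bounded number of walks and lineages. In each generation, expose the parents of the occupied gametes one at a time. Call an exposure a *collision* if it repeats a parent already exposed. Even given all the coins, each exposure is a collision with conditional probability $\lesssim1/N$. Hence, for fixed $a,b$,

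$$P(\text{at least }a\text{ collisions by generation }h\text{ and }a+b\text{ by }t)\lesssim(h/N)^a\theta^b. \tag{7}$$

Group the paths into families by starting gamete, and link two families when members of them meet. Each collision reduces the number of connected classes by at most one. So connecting $r+1$ families takes at least $r$ collisions. A walk that has just parted from a companion, and is alone on its gamete, can be counted as a new family from then on.

Let $\mathcal E_g$ be the event that gamete 0 shares no pedigree ancestor with a reference gamete in generations up to $g$. A union bound gives

$$P(\mathcal E_g^c)\lesssim\varepsilon4^g. \tag{8}$$

Consider two walks $\gamma,\gamma'$ from gamete 0, together with $r\ge1$ reference families. Say that they are *connected* if meetings by generation $h$, other than meetings of $\gamma$ with $\gamma'$, link all $r+2$ objects. Then

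$$P(\mathcal E_g,\ \text{connected})\lesssim(h/N)^r(2^{-g}+h/N). \tag{9}$$

To see this, we may assume $g<h$, since otherwise the event is empty. With probability $2^{-g}$ the first $g$ coins of $\gamma,\gamma'$ agree, and $r$ collisions are needed. Otherwise, on $\mathcal E_g$, the two walks part before meeting any reference path, and $r+1$ collisions are needed.

**Step 2: Recent kinship.** Let $\phi_i$ be the probability, given $\mathcal P$, that walks from $0$ and $i$ meet by generation $h$. Let $\phi'$ be the corresponding vector for a second new gamete. In this proof $\Phi$ denotes the $M\times M$ matrix of the reference gametes. Represent each factor by its own pair of walks. Then (7) gives

$$E\sum_i\phi_i\lesssim\varepsilon h,\qquad E\sum_{i\ne k}\phi_i\Phi_{ik}\lesssim\varepsilon h\,m\theta,\qquad E\,\phi^T\Phi\phi'\lesssim\frac{\varepsilon^2h^2}m. \tag{10}$$

In the last bound, each diagonal term is $\lesssim(h/N)^2$ and each other term is $\lesssim(h/N)^2\theta$.

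We also claim that

$$\phi^T\Phi\phi=O_P(\varepsilon^2). \tag{11}$$

Represent $\phi_i^2$ by two walks from $0$ and two from $i$. Let $s$ be the first generation in which the coins of the two walks from $0$, or of the two from $i$, differ. Then $P(s\ge k)=4^{1-k}$. The probability that the first collision occurs in generation $k$, with $k\le s$, is at most $4^{1-k}/N$. On $\mathcal E_g$ this requires $k>g$. If there is no collision by generation $s$, three families remain to be connected. Therefore

$$E\Big[\sum_i\phi_i^2;\mathcal E_g\Big]\lesssim\varepsilon4^{-g}+\varepsilon^2h^2/m.$$

Take $4^g$ to be about a small constant times $1/\varepsilon$. By (8), $\sum_i\phi_i^2=O_P(\varepsilon^2)$. The off-diagonal part of (11) is at most

$$\max_k\phi_k\sum_{i\ne k}\phi_i\Phi_{ik}=O_P(\varepsilon^2h\,m\theta).$$

This proves (11).

**Step 3: Late meetings.** Fix a marker and drop the index $j$. Let $\Gamma$ denote the reference lineages and $X$ the reference alleles. Partition the reference gametes into blocks $B$ according to their founder gamete. Given $\mathcal P$ and $\Gamma$, the block alleles $x_B$ are independent, with mean 0 and variance 1.

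The lineage of gamete 0 can be taken to follow a walk $\gamma$ until the generation $T$ in which $\gamma$ first meets $\Gamma$. Here $\gamma$ is independent of $(\Gamma,X)$ given $\mathcal P$, and $T=\infty$ if there is no meeting. Then

$$E[x_01_{T>h}\mid\mathcal P,\Gamma,X]=\sum_B\psi_Bx_B,$$

where $\psi_B=P(h<T\le t,\ \gamma\text{ joins }B\mid\mathcal P,\Gamma)$.

Now condition on $\Gamma$ alone. The parents of gametes off $\Gamma$ are still independent and uniform, so a walk off $\Gamma$ jumps to a uniform gamete. Thus

$$E[\psi_B\mid\Gamma]\ge\beta(1-M\theta).$$

Two walks off $\Gamma$ jump independently when apart, and separate with probability $1/2$ when together. Start them together, and let $s_g$ be the probability that after $g$ steps they are together and have avoided $\Gamma$. Then $s_g\le s_{g-1}/2+1/2N$, so

$$s_g\le2^{-g}+1/N. \tag{12}$$

Summing over the two meeting times gives

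$$E[\psi_B^2\mid\Gamma]\le\beta^2|B|^2+\frac{|B|}{2N}\sum_{g=h}^{t-1}s_g.$$

Since $\sum_B|B|=M$ and $E\sum_B|B|^2\le M+M^2\theta$, we obtain

$$E\sum_B(\psi_B-\beta|B|)^2\le4M^2\theta^3+\frac MN(2^{-h}+\theta). \tag{13}$$

If $h=t$, the left side is zero. Otherwise $n$ times the right side is $O(m\theta+\varepsilon+1/h)=o(1)$. By Jensen's inequality,

$$E\Big(E[x_01_{T>h}\mid\mathcal P,X]-\beta\sum_ix_i\Big)^2=o(1/n). \tag{14}$$

**Step 4: Early meetings with a single lineage.** Conditioning on all of $\Gamma$ would reveal too much about early meetings. We therefore leave one lineage hidden.

Let $\mathcal F_i$ consist of $\mathcal P$, the other reference lineages $\Gamma_{-i}$, and their alleles. Let $\gamma_i$ follow lineage $i$ until it meets $\Gamma_{-i}$, and use fresh coins afterward. Given $\mathcal P$, it is a walk independent of $\mathcal F_i$. Define:

- $H_i$, the event that $\gamma_i$ meets $\Gamma_{-i}$, and $\eta_i=P(H_i\mid\mathcal F_i)$;
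- $J_i$, the indicator that $\gamma$ meets $\gamma_i$ by generation $h$, so that $E[J_i\mid\mathcal F_i]=\phi_i$;
- $U_i$, the indicator that $T\le h$, that $i$ is the only reference lineage at the meeting point, and that $\eta_i\le1/2$.

Put $U_*=1_{T\le h}-\sum_iU_i$. Then

$$E[x_01_{T\le h}\mid\mathcal P,X]-\sum_i\phi_ix_i=R_1+R_2,$$

where

$$R_1=\sum_ix_i\big(E[U_i\mid\mathcal P,X]-\phi_i\big),\qquad R_2=E[U_*x_0\mid\mathcal P,X].$$

When $\eta_i\le1/2$, each value of $x_i$ has probability at least $p_0/2$ given $\mathcal F_i$. As $U_i\le J_i1_{\eta_i\le1/2}$, Bayes' rule gives $E[U_i\mid\mathcal F_i,x_i]\le2\phi_i/p_0$. Hence

$$|R_1|\lesssim\sum_i\phi_i. \tag{15}$$

Next we bound $E|R_1|$. Let $x_i'$ equal $x_i$ off $H_i$, and be a fresh allele on $H_i$. It is independent of $(\mathcal F_i,J_i)$. So $J_i-\phi_i$ is orthogonal to every function of $(\mathcal F_i,x_i')$. Testing against the sign of the conditional expectation, and replacing $x_i$ by $x_i'$ in that sign, gives

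$$E\big|E[J_i-\phi_i\mid\mathcal P,X]\big|\le2E[(J_i+\phi_i)1_{H_i}].$$

If $J_i\ne U_i$, then $J_i=1$ and either $\eta_i>1/2$ or one of $\gamma,\gamma_i$ meets $\Gamma_{-i}$. Also

$$E[J_i1_{\eta_i>1/2}]\le2E[\phi_i1_{H_i}].$$

Each of these error terms requires a meeting between families $0$ and $i$ by generation $h$, and a link to some third family by generation $t$. By (7), each is $\lesssim M(h/N)\theta$. Summing over $i$ gives $E|R_1|\lesssim\varepsilon h\,m\theta$. Combining this with (10), (15), and (2),

$$\sum_jE[R_{1j}^2\mid\mathcal P]=O_P(n\varepsilon^2h^2\,m\theta)=o_P(1). \tag{16}$$

**Step 5: The remaining early meetings.** Let $W=E[U_*\mid\mathcal P,\Gamma]$, so that $E[R_2^2\mid\mathcal P]\lesssim E[W^2\mid\mathcal P]$. Let $w_i$ be the probability, given $\mathcal P$ and $\Gamma$, that $\gamma$ meets lineage $i$ by generation $h$. Write $\eta_i=\eta_i^{\rm early}+\eta_i^{\rm late}$, according to whether the first meeting is by generation $h$ or after it. Then

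$$W^2\le\sum_{i,l}w_iw_l\Big(1\{\text{lineage }i\text{ meets }\Gamma_{-i}\text{ by }h\}+4\eta_i^{\rm early}+1\{\eta_i^{\rm late}>1/4\}\Big). \tag{17}$$

In the first two terms, take a union bound over the lineage $k\ne i$ that is met. Use (7) when $l\notin\{i,k\}$, and (9) with $r=2$ otherwise. Their total expectation on $\mathcal E_g$ is

$$\lesssim\varepsilon^3h^3+\varepsilon^2h^2(2^{-g}+h/N).$$

For the third term, let $\mathcal H$ consist of the pedigree and $\Gamma$ through generation $h$. Condition on $\mathcal H$ and $\Gamma_{-i}$. Then $\eta_i^{\rm late}=\sum_v\pi(v)\rho(v)$. Here $\pi$ is a fixed subprobability on gametes of generation $h$ off $\Gamma_{-i}$, and $\rho(v)$ is the probability, given $\mathcal P$ and $\Gamma_{-i}$, that a walk from $v$ meets $\Gamma_{-i}$. The conditional mean of $\rho(v)$ is at most $M\theta=o(1)$.

To bound its variance, let $f_k\le M/2N$ be the fraction of gametes in generation $k$ that lie on $\Gamma_{-i}$. One walk avoids $\Gamma_{-i}$ with probability $\prod_{k>h}(1-f_k)$. Two walks survive a step with probability $(1-f_k)^2$ when apart, and at most $(1-f_k)^2+f_k$ when together. By (12), the variance is at most $(M/2N)\sum_{k<t}s_k\lesssim\varepsilon$.

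The same bound holds for the weighted sum. Chebyshev's inequality now gives

$$P(\eta_i^{\rm late}>1/4\mid\mathcal H)\lesssim\varepsilon.$$

We may take $g<h$, as otherwise $W=0$ on $\mathcal E_g$. Then $\mathcal E_g$ and all the $w_i$ are determined by $\mathcal H$. By (7) and (9),

$$E\Big[\sum_{i,l}w_iw_l;\mathcal E_g\Big]\lesssim\varepsilon^2h^2+\varepsilon h(2^{-g}+h/N).$$

Altogether, $E[W^2;\mathcal E_g]\lesssim\varepsilon^2h^2(\varepsilon h+2^{-g})$.

Choose $2^g\asymp\varepsilon^{-1/3}$. Then $P(\mathcal E_g)\to1$ by (8), and the last bound is $o(1/n)$. With (14) and (16), we have proved

$$\sum_jE\Big[\Big(E[x_{0j}\mid\mathcal P,X_j]-\sum_i(\beta+\phi_i)x_{ij}\Big)^2\Bigm|\mathcal P\Big]=o_P(1). \tag{18}$$

**Step 6: Averaging over the new parent.** Replace $\phi$ by 0 unless

$$\sum_i\phi_i\le\sqrt\varepsilon\qquad\text{and}\qquad n\phi^T\Phi\phi\le\tfrac18\log m.$$

By (10) and (11), this changes $\phi$ with probability $o(1)$. It preserves (10) and (18). Put $b=\beta\mathbf1$ and $a=b+\phi$. The numbers $a\cdot X_j$ are uniformly $o(1)$.

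Given $\mathcal P$, markers are independent. The Kullback–Leibler divergence between two Bernoulli laws is at most a constant times their squared difference in means, provided the second mean is bounded away from 0 and 1. By (18) and Pinsker's inequality, we may therefore give $x_{0j}$ the conditional mean $a\cdot X_j$, at a cost $o(1)$ in total variation.

It remains to replace $a$ by $b$. We use a truncated second moment, as in the theory of sparse signal detection [19]. Condition on $\mathcal P^-$, the pedigree apart from the parent of gamete 0. This determines $\Phi$ and the law of the reference alleles. Relative to the law in which the $x_{0j}$ are independent of everything else with mean 0, our model has density

$$L_a=\prod_j(1+x_{0j}\,a\cdot X_j).$$

By (5), $\langle L_a,L_{a'}\rangle=(1+a^T\Phi a')^n$.

Let $a'=b+\phi'$ come from an independent choice of the parent. All entries are nonnegative, so $\langle L_a,L_b\rangle\ge\langle L_b,L_b\rangle$. By Cauchy–Schwarz, $na^T\Phi a'\le2nb^T\Phi b+\frac14\log m$. Consequently

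$$\begin{aligned}
\big\|E[L_a\mid\mathcal P^-]-L_b\big\|_2^2
&\le E\big[(1+a^T\Phi a')^n-(1+b^T\Phi b)^n\mid\mathcal P^-\big]\\
&\le m^{1/4}e^{2nb^T\Phi b}\,E\big[n(2b^T\Phi\phi+\phi^T\Phi\phi')\mid\mathcal P^-\big].
\end{aligned}$$

Here $E[nb^T\Phi b]\lesssim mn\theta^2=O(1)$. By (10), the last factor has expectation

$$\lesssim n\theta\varepsilon h+n\varepsilon^2h^2/m\le m^{-1/2+o(1)}.$$

So the $L^2$ distance tends to 0 in probability, and hence so does the total variation distance. ∎

### The Lower Bound

**Theorem 3.** *Assume (2). Assignment is impossible in each of the following cases, even if $N$, $t$, the $p_j$, and the alleles of every sampled gamete are given:*

*(a) $m4^t/N\to0$;*

*(b) $n=o(n_{\rm kin})$ and $\limsup n/n_{\rm BBP}\le1$.*

**Proof:**

(a) Generate the ancestry of individual 1 independently of the others. This agrees with the model unless an ancestor is shared, which has probability at most $\sum_{g\le t}m4^g/N\to0$. So the true law is within $o(1)$ of one in which $\sigma_1$ is independent of the data and of the other labels. Thus $E|E[\sigma_1\sigma_2\mid\text{data}]|\to0$. By exchangeability, $E(\hat\sigma\cdot\sigma/m)^2\to0$.

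(b) We reveal a few labels and then add one individual. Both devices are standard in the cavity method [20,21].

Let $\mathcal D_K$ consist of all sampled alleles and $\sigma_1,\dots,\sigma_K$. The quantity $E(E[\sigma_m\mid\mathcal D_K])^2$ lies in $[0,1]$. By Cauchy–Schwarz, its increase from $K$ to $K+1$ is at least $E\,{\rm Cov}(\sigma_m,\sigma_{K+1}\mid\mathcal D_K)^2$. Some $K\le\sqrt m$ makes this at most $m^{-1/2}$. For that $K$ write $\mathcal D=\mathcal D_K$. By exchangeability,

$$\frac1{m^2}\sum_{i,k}E\,|{\rm Cov}(\sigma_i,\sigma_k\mid\mathcal D)|\to0. \tag{19}$$

Put $r=E[\sigma\mid\mathcal D]$ and $q=E|r|^2/m$. By (19), every estimator has $E(\hat\sigma\cdot\sigma/m)^2\le q+o(1)$. It suffices to show that $q\to0$.

Add an individual 0, with label $\sigma_0$ and $2n$ alleles $Y$. Extra data can only increase $Er_i^2$, and individual 0 is exchangeable with each $i>K$. Hence

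$$q\le E\big(E[\sigma_0\mid\mathcal D,Y]\big)^2+K/m. \tag{20}$$

Let $z_j\in\mathbb R^m$ list, for each original individual, the sum of its two standardized alleles at marker $j$. Set $\mu_j(a)=\beta\,a\cdot z_j$. For $a\in[0,1]^m$, let $P_a$ make the standardized alleles of $Y$ independent, with mean $\mu_j(a)$ at marker $j$.

Condition on $\sigma$ and on $\sigma_0=s$, and apply Theorem 2 to each new gamete. The first new gamete changes the means of the second by $O(\beta)$. Ignoring this costs $O(n\beta^2)=o(1)$ in divergence. So, up to $o(1)$ in total variation, $Y$ has law $P_a$ with

$$a=a^s=(\mathbf1+s\sigma)/2.$$

We next replace $a$ by its posterior mean $\bar a=(\mathbf1+sr)/2$. Define

$$\Lambda=mn\beta^2\le1+o(1),\qquad G=2\beta^2\sum_jz_jz_j^T,\qquad e(a)=\Big\|Ga-\frac{4\Lambda}ma\Big\|_1.$$

Given $\mathcal P$, coordinate $i$ of $\sum_jz_j(z_j\cdot a^s)$ has mean $2na_i^s$ plus a nonnegative term of expectation $\lesssim nm\theta$. Its conditional variance has expectation $\lesssim nm$, by (5) and the boundedness of the alleles. Therefore

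$$Ee(a^s)\lesssim\beta^2m\,(nm\theta+\sqrt{nm})\lesssim m\theta\to0. \tag{21}$$

By convexity, $Ee(\bar a)\to0$ and $Ee(r)\to0$ as well.

Choose $\delta_m\to0$ so slowly that $e(a^s),e(\bar a)\le\delta_m$ with probability tending to 1. Write $\ell_a=dP_a/dP_0$. If $a,a'\in[0,1]^m$ and $e(a)\le\delta_m$, then, uniformly,

$$\langle\ell_a,\ell_{a'}\rangle=\prod_j\big(1+\mu_j(a)\mu_j(a')\big)^2=\exp\big(4\Lambda\,a\cdot a'/m+o(1)\big). \tag{22}$$

We used here that $\max_j|\mu_j(a')|\lesssim m\theta$ and $\sum_j\mu_j(a)^2=O(1)$.

Let $a,a'$ be independent posterior draws of $a^s$. By (19), both $a\cdot a'/m$ and $a\cdot\bar a/m$ equal $|\bar a|^2/m+o_P(1)$. Expanding the square and using (22) gives

$$\big\|E[\ell_a1_{e(a)\le\delta_m}\mid\mathcal D]-\ell_{\bar a}\big\|_2^2=o_P(1).$$

So, given $\mathcal D$ and $\sigma_0=\pm1$, we may take $Y$ to have law $P_\pm=P_{(\mathbf1\pm r)/2}$. This changes the expectation in (20) by $o(1)$, since that expectation is one minus the least mean squared error in predicting $\sigma_0$.

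The Hellinger affinity of these product measures is

$$\int\sqrt{dP_+dP_-}=\exp\big(-(1+o(1))\,r^TGr/8\big)=\exp\big(-\Lambda|r|^2/2m\big)+o_P(1).$$

If $\rho$ is the posterior mean of $\sigma_0$, the affinity also equals $E[\sqrt{1-\rho^2}\mid\mathcal D]$. Two applications of Jensen's inequality, with (20), now give

$$q\le1-Ee^{-\Lambda|r|^2/m}+o(1)\le1-e^{-\Lambda q}+o(1).$$

Since $\limsup\Lambda\le1$, and $1-e^{-x}<x$ for $x>0$, we conclude that $q\to0$. ∎

### Older Splits

To match the lower bound in order, we use a balanced cut, as was done for product distributions in [3]. If $m$ is odd, discard one individual.

**Theorem 4.** *Assume (2), $t/\log m\to\infty$, and $n/n_{\rm BBP}\to\infty$. Then any maximizer of*

$$Q(a)=\sum_j\Big(\sum_ia_iC(i,j)\Big)^2,\qquad a\in\{\pm1\}^m,\quad\sum_ia_i=0,$$

*succeeds.*

**Proof:**

Here $h=o(t)$ and $n\theta\to\infty$. Inequality (13) did not use the extra hypotheses of Theorem 2, and with $M=1$ its right side is $o(\theta^2)$. Meetings by generation $h$ have probability at most $h/2N=o(\theta)$. Hence $E|\Phi_{uv}-F|=o(F)$ for distinct gametes of one population. By conditional independence of the markers,

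$$E\Big|\sum_jp_j(1-p_j)1\{u,v\text{ share a founder gamete at }j\}-VF\Big|\le\sqrt{nF}+o(nF)=o(nF).$$

Sum over pairs of gametes. Uniformly over balanced $a$,

$$E[Q(a)\mid\sigma,\text{ all lineages}]=2mV(1-F)+2VF(a\cdot\sigma)^2+o_P(nm^2F). \tag{23}$$

Under the same conditioning, the sums $\sum_ia_iC(i,j)$ are independent and centered. They are sub-Gaussian with variance proxy $\Sigma_j=\sum_B|B|^2$, where the sum is over the blocks at marker $j$.

Averaged over the pedigree, the lineages of one population at one marker can be built by coalescing independent uniform sequences of gametes. A block of size at least $k$ then requires a tree of $k-1$ meetings. By Cayley's formula, a given gamete lies in such a block with probability at most

$$\binom{2m}{k-1}k^{k-2}\theta^{k-1}\le(2em\theta)^{k-1}.$$

It follows that $E\Sigma_j^2\lesssim m^2$ and $\max_j\Sigma_j=O_P(m\log m)$.

Bernstein's inequality for squares of sub-Gaussian variables [22, Sections 2.7–2.8] bounds the deviation of $Q(a)$ from its conditional mean by a constant times

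$$\Big(m\sum_j\Sigma_j^2\Big)^{1/2}+m\max_j\Sigma_j,$$

except with probability $2e^{-m}$. A union bound covers all $a$. The deviation is thus $O_P(m\sqrt{mn}+m^2\log m)$, which is $o_P(nm^2F)$ by (2) and $mnF^2\to\infty$.

Some balanced $a$ has $a\cdot\sigma=m-o_P(m)$. By (23), every maximizer has $|a\cdot\sigma|=m-o_P(m)$. ∎

**Corollary.** *Assume (2).*

*1. Suppose $m4^t/N\to\infty$, and put $n_*=\min(n_{\rm BBP},n_{\rm kin})$. Some method succeeds if $n/n_*\to\infty$. Assignment is impossible if $n/n_*\to0$.*

*2. If $t\gg\sqrt{m/\log m}$ and $F\le1/\sqrt{mn}$, assignment is impossible.*

*3. For each $\delta\in(0,1/10)$ there are $N,t$ with $F=O(F_*)$ for which the network procedure correctly assigns all but $2\delta m$ individuals, with probability tending to 1. If $F=o(F_*)$, assignment is impossible for all $N,t$.*

**Proof:**

For part 1, impossibility is Theorem 3(b). For success, pass to a subsequence on which $n/n_{\rm kin}$ either tends to infinity or is bounded. In the first case use Theorem 1. In the second, $n/n_{\rm BBP}$ and $n_{\rm kin}/n_{\rm BBP}$ both tend to infinity, so (4) shows that Theorem 4 applies.

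Part 2 follows from (4) and Theorem 3(b).

For the first claim of part 3, apply Theorem 1 with

$$N=\big\lfloor m\sqrt{n/(D\log m)}\big\rfloor,\qquad t=\lceil\log_4(DN/m)\rceil.$$

Now suppose $F=o(F_*)$. By Theorem 3(a), we need only consider subsequences on which $m4^t/N$ is bounded below. Since $F\ge1/2N$, we have $N/m\gg\sqrt n/(\log m)^{3/2}$, and so $t\gtrsim\log m$. Then

$$\frac Nm\sim\frac t{2mF}\gg\sqrt{\frac n{\log m}},$$

that is, $n=o(n_{\rm kin})$. Also $mnF^2\to0$, so Theorem 3(b) applies. ∎

### Some Remaining Questions

We leave three questions open.

1. What is the exact location of the transition at $n\asymp n_{\rm kin}$?
2. For old splits, our lower bound reaches $n_{\rm BBP}$ exactly, but Theorem 4 matches it only in order. Is assignment better than chance possible in the pedigree as soon as $n\ge(1+\delta)n_{\rm BBP}$?
3. Our lower bounds concern assignment of individuals. Do they also hold for testing whether any structure is present?
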